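\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[Critical NLS: Limits of uniform stabilization]{Uniform stabilization of a damped quintic Schr\"odinger equation in $\mathbb{R}^3$ requires geometric control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
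We study the quintic defocusing Schr\"odinger equation in $\mathbb{R}^3$ with a mass term and the damping $a(1-\Delta)^{-1}a\partial_tu$, where $0\le a\le1$ is smooth with bounded derivatives. Let $G(a)$ be the least asymptotic average of $a^2$ along straight segments. For every $T>0$ we construct solutions of large energy, arbitrarily small in $H^{-1}$, which at time $T$ keep at least the fraction $e^{-2G(a)T}$ of their energy, up to an arbitrarily small error. Hence exponential decay with constants independent of the data forces the geometric control condition. These solutions consist of a fast pulse, held near a line by a second wave of much smaller energy. When $a=1$ outside a cylinder, the lower bound gives the best constant in a weak observability inequality. In that case the energy always decays exponentially on bounded sets of $H^1$, and the constants can be taken independent of the data if and only if geometric control holds.
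\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Addressed issue}
This article concerns the decay of solutions of the damped energy-critical Schr\"odinger equation
\begin{equation}\label{eq:main}
\left\{
\begin{array}{ll}
i\partial_tu+\Delta u-u-|u|^4u-a(x)(1-\Delta)^{-1}a(x)\partial_tu=0,&(t,x)\in[0,+\infty)\times\R^3,\\
u(0)=u_0\in H^1(\R^3).
\end{array}
\right.
\end{equation}
We call the coefficient $a$ \emph{admissible} if $a\in C^\infty(\R^3;[0,1])$ and all its derivatives are bounded. For such coefficients, system \eqref{eq:main} has a unique global solution in the Strichartz class (see Appendix \ref{apA}). Its energy
\[
E(u)(t)=\frac12\|u(t)\|_{L^2}^2+\frac12\|\nabla u(t)\|_{L^2}^2+\frac16\|u(t)\|_{L^6}^6
\]
satisfies
\begin{equation}\label{eq:energy}
\frac{d}{dt}E(u)(t)=-D(t),\qquad D(t):=\|(1-\Delta)^{-\frac12}a\partial_tu(t)\|_{L^2}^2 .
\end{equation}

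Braz e Silva, Capistrano-Filho, Carvalho and Dos Santos Ferreira \cite{BCCD} studied \eqref{eq:main} when $a=1$ outside a ball. Their main theorem is the estimate
\begin{equation}\label{eq:decay}
E(u)(t)\le Ce^{-\gamma t}E(u)(0),\qquad t\ge0,
\end{equation}
for data with $\|u_0\|_{H^1}\le\lambda_0$ and $\|u_0\|_{H^{-1}}\le\delta$, where $\delta$ is small and the constants depend on $\lambda_0$. They point out that their damping region satisfies the geometric control condition.

One may try to improve this theorem by allowing all data, or by shrinking the damping region. The linear theory encourages the second attempt, since the free Schr\"odinger equation is observable from many sets without geometric control. We ask whether both improvements can be made at once.

\medskip
\noindent\textbf{Uniform stabilization problem:} For which coefficients $a$, and which rates $\gamma>0$, can \eqref{eq:decay} hold with a constant $C$ independent of the data?
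\medskip

The relevant geometric quantity turns out to be
\begin{equation}\label{eq:G}
G(a)=\sup_{S>0}G_S(a),\qquad G_S(a)=\inf_{x\in\R^3,\ |\omega|=1}\ \frac1S\int_0^Sa^2(x+s\omega)\,ds .
\end{equation}
By superadditivity, $G(a)$ is also the limit of $G_S(a)$ as $S\to\infty$. Since $a$ is Lipschitz, $G(a)>0$ if and only if there are $\eta,S>0$ such that every segment of length $S$ meets $\{a\ge\eta\}$. This is the \emph{geometric control condition}.

\subsection{Literature review}
For damped waves, the necessity of geometric control goes back to the localized solutions of Ralston \cite{Ralston}. Lebeau \cite{Lebeau} showed that the analogue of \eqref{eq:G} governs the decay of high frequencies, and Burq and Joly \cite{BurqJoly} used the condition in unbounded domains. The linear Schr\"odinger equation behaves differently, because a beam of bounded width spreads in bounded time, whatever its frequency. It is observable in $\R^d$ from every nonempty periodic open set \cite{Taufer}, and from other sets without geometric control \cite{GreenKleinhenz}.

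The feedback in \eqref{eq:main} was used by Dehman, G\'erard and Lebeau \cite{DGL} on compact surfaces, and by Laurent \cite{Laurent} in dimension three. They assume geometric control and a unique continuation property. Loyola \cite{Loyola} has shown that the first assumption implies the second. These results give decay on bounded sets of data, and uniformity with respect to the data was left open in \cite{DGL}.

The closest positive result on uniformity is due to Le Balc'h and Martin \cite{LBM}. They obtain \eqref{eq:decay} for all data for the cubic equation on $\mathbb{T}^d$, $d\le3$, with a local damping acting near all the faces of the fundamental cube. In view of the linear theory, they ask how far this geometric assumption can be weakened.

For the quintic equation in $\R^3$, removing the smallness assumption in $H^{-1}$ is posed as an open problem in \cite{BCCD}. Local controllability outside a non-trapping obstacle is proved in \cite{CRZ}. We know of no published necessary condition for uniform stabilization of a defocusing Schr\"odinger equation beyond those imposed by the linear equation.

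\subsection{Main results and heuristics}
The main theorem is a lower bound, valid for every admissible coefficient.

\begin{theorem}\label{th:lower}
Let $a$ be admissible and let $T,\varepsilon>0$. There is a sequence $(u_n)$ of solutions of \eqref{eq:main}, with smooth data and bounded in $L^\infty([0,T]\times\R^3)$, such that
\[
E(u_n)(0)\to\infty,\qquad \sup_{0\le t\le T}\|u_n(t)\|_{H^{-1}}\to0,
\]
and
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\frac{E(u_n)(T)}{E(u_n)(0)}\ge e^{-2G(a)T}-\varepsilon .
\end{equation}
Consequently, if \eqref{eq:decay} holds with fixed $C,\gamma,\delta>0$ for all $u_0\in H^1$ with $\|u_0\|_{H^{-1}}\le\delta$, then $\gamma\le2G(a)$. In particular, the geometric control condition holds.
\end{theorem}

We prove matching upper bounds when the damping is fully active outside a cylinder, that is, when
\begin{equation}\label{eq:cyl}
a(x)=1\quad\text{for }x_1^2+x_2^2\ge R^2,
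\end{equation}
for some $R>0$. Inside the cylinder, $a$ is only required to be admissible. The first of these bounds shows that the constant in \eqref{eq:lower} is exact.

\begin{theorem}\label{th:weak}
Let $a$ be admissible and satisfy \eqref{eq:cyl}, and let $T>0$. If $c<1-e^{-2G(a)T}$, there is $C>0$ such that every solution of \eqref{eq:main} satisfies the weak observability inequality
\begin{equation}\label{eq:weak}
c\,E(u)(0)\le\int_0^T\|(1-\Delta)^{-\frac12}a\partial_tu\|_{L^2}^2\,dt+C\sup_{0\le t\le T}\|u(t)\|_{H^{-1}}^2 .
\end{equation}
If $c>1-e^{-2G(a)T}$, there is no such $C$.
\end{theorem}

The second one identifies the coefficients of this class which stabilize uniformly.

\begin{theorem}\label{th:iff}
Let $a$ be admissible and satisfy \eqref{eq:cyl}.
\begin{itemize}
\item[i)] For every $\lambda_0>0$ there are $C,\gamma>0$ such that \eqref{eq:decay} holds whenever $\|u_0\|_{H^1}\le\lambda_0$.
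\item[ii)] The constants $C,\gamma$ can both be chosen independent of $\lambda_0$ if and only if $G(a)>0$.
\end{itemize}
\end{theorem}

Here is the idea behind Theorem \ref{th:lower}. We send a pulse of frequency $K$ along a long segment on which the damping is weakest. Left alone, it would diffract away from the segment. We therefore add a second wave, the \emph{guide}, with envelope $B$ and frequency $k\ll K$. Through the nonlinearity, the pulse feels the potential $3|B|^4$. If the cross section of the guide is a high wall around the segment, the pulse is confined. For $K\gg k^{3/2}$ there is room to give the pulse almost all the energy, although the guide has almost all the mass.

The difficulty is that the wall spreads and is itself damped. However, the pulse is short and much faster than the guide, so it meets each cross section only once. We prescribe each cross section \emph{at the moment of that meeting}, and find its initial state by solving a planar equation backwards. The wall then forms just where the pulse is passing, and no stability of the wall is needed.

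Several ingredients are borrowed. In optics, the focusing of one beam by another in a defocusing medium was described by Agrawal \cite{Agrawal}, and an intensity pattern which moves independently of the group velocity is known as a flying focus \cite{Froula}. We justify the approximation in a variant of the Wiener algebra framework of nonlinear geometric optics \cite{JMR,CDS}. The upper bounds use the Morawetz identity \cite{LinStrauss}, with a multiplier built by averaging $a^2$ along the axis of the cylinder. Large data are handled by perturbing the scattering theorem of \cite{CKSTT}, in the spirit of \cite{TVZ}.

\begin{remark}
Some comments on the statements are in order.
\begin{itemize}
\item[i.] The coefficients of \cite{BCCD} satisfy \eqref{eq:cyl} and $G(a)=1$. For them, Theorem \ref{th:iff} gives \eqref{eq:decay} with no restriction on the data.
\item[ii.] Suppose that $a$ satisfies \eqref{eq:cyl} and vanishes only on the $x_3$-axis. Then bounded sets of data decay exponentially, yet $\sup_{u_0\ne0}E(u)(T)/E(u)(0)=1$ for every $T$. Thus a single undamped line rules out every uniform rate of decay, even a non-exponential one.
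\item[iii.] An unbounded undamped region is not an obstruction in itself. Let $a=1$ outside the helical tube $|(x_1,x_2)-(\cos x_3,\sin x_3)|<\frac12$. This tube contains no long segment, so the decay is uniform.
\item[iv.] Theorem \ref{th:lower} also holds for the locally damped equation $i\partial_tu+\Delta u-u-|u|^4u+ia^2u=0$. This is the case $\cR_1=\cR_2=0$ of the proof, which constructs the solutions on $[0,T]$ directly.
\item[v.] We do not prove that $G(a)>0$ suffices for uniform decay without \eqref{eq:cyl}. Nor do we claim that the best exponent in \eqref{eq:decay} equals $2G(a)$, since low frequencies may decay more slowly.
\end{itemize}
\end{remark}

\subsection{Structure of the work}
Section \ref{sec2} separates the local part of the damping and proves a stability lemma for oscillating approximate solutions. In Section \ref{sec3} we construct the pulse and the guide, and prove Theorem \ref{th:lower}. Section \ref{sec4} contains the multiplier estimates and the proofs of Theorems \ref{th:weak} and \ref{th:iff}. Appendix \ref{apA} deals with the Cauchy problem for large data.

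\section{Oscillating approximate solutions}\label{sec2}

We write $x=(y,z)\in\R^2\times\R$ and $\langle u,v\rangle=\int u\bar v\,dx$, and set
\[
b=a^2,\qquad f(u)=|u|^4u,\qquad L=1-\Delta,\qquad A=aL^{-1}a,\qquad J=I+iA .
\]
Sobolev norms are $\|u\|_{H^s}=\|L^{s/2}u\|_{L^2}$. In Sections \ref{sec2} and \ref{sec3}, constants depend on $a$ only through bounds on its derivatives. They are therefore unchanged when $a$ is composed with a rigid motion.

\subsection{Reduction to a local damping}
Equation \eqref{eq:main} reads $iJ\partial_tu=Lu+f(u)$. As in \cite{DGL,BCCD}, we invert $J$. Since $A$ is self-adjoint, $J^{-1}$ has norm at most one on $L^2$. Since $A$ maps $H^s$ to $H^{s+2}$, the identities
\[
J^{-1}=I-iAJ^{-1}=I-iJ^{-1}A
\]
show that $J^{-1}$ is bounded on every $H^s$. Using $J^{-1}=I-iA-A^2J^{-1}$ and $AL=b+aL^{-1}[a,L]$, we get
\[
J^{-1}L=L-ib+\cR_1,\qquad J^{-1}=I+\cR_2,
\]
where
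\[
\cR_1=-iaL^{-1}[a,L]-A^2J^{-1}L,\qquad \cR_2=-iAJ^{-1}.
\]
Thus $u$ solves \eqref{eq:main} if and only if $v=e^{it}u$ solves
\begin{equation}\label{eq:v}
\cE(v):=i\partial_tv+\Delta v+ibv-f(v)-\cR_1v-\cR_2f(v)=0 .
\end{equation}
The operators $\cR_1,\cR_2$ map $H^s$ to $H^{s+1}$ for all $s$. The same holds for their iterated commutators with the derivatives $\partial_j$. Indeed, $[\partial_j,J^{-1}]=-iJ^{-1}[\partial_j,A]J^{-1}$, and in the other factors the commutator only differentiates the coefficients.

\subsection{A norm which ignores modulations}
Let $e_\kappa(x)=e^{i\kappa z}$ for $\kappa\in\R$. For $w\in H^2(\R^3)$, define
\[
\|w\|_X=\inf\Big\{\sum_j\|h_j\|_{H^2}\ ;\ w=\sum_je_{\kappa_j}h_j\Big\},
\]
where the sums are finite, $\kappa_j\in\R$ and $h_j\in H^2$.

\begin{lemma}\label{le:X}
The following estimates hold uniformly in $\kappa$ and $t$, with $\kappa\neq0$ in the last one.
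\begin{itemize}
\item[i)] $\|w\|_{L^2}+\|w\|_{L^\infty}\le C\|w\|_X$, \ $\|e_\kappa h\|_X\le\|h\|_{H^2}$, and $\|\bar w\|_X=\|e^{it\Delta}w\|_X=\|w\|_X$.
\item[ii)] $\|w_1w_2\|_X\le C\|w_1\|_X\|w_2\|_X$ and $\|e_\kappa hw\|_X\le C\|h\|_{W^{2,\infty}}\|w\|_X$.
\item[iii)] For $\cR\in\{\cR_1,\cR_2\}$, \ $\|\cR w\|_X\le C\|w\|_X$ and $\|\cR(e_\kappa h)\|_X\le C|\kappa|^{-1}\|h\|_{H^3}$.
\end{itemize}
\end{lemma}

\begin{proof}
Items i) and ii) follow term by term from the embedding $H^2\subset L^\infty$, the product rules in $H^2$, and the Galilean identity
\[
e^{it\Delta}(e_\kappa h)(y,z)=e^{i\kappa z-i\kappa^2t}(e^{it\Delta}h)(y,z-2\kappa t).
\]
For iii), note that $[\partial_j,e_{-\kappa}\cR e_\kappa]=e_{-\kappa}[\partial_j,\cR]e_\kappa$. Since $\cR$ and its commutators map $H^{-1}$ to $L^2$,
\[
\|\cR(e_\kappa h)\|_X\le\|e_{-\kappa}\cR(e_\kappa h)\|_{H^2}\le C\sum_{|\alpha|\le2}\|e_\kappa\partial^\alpha h\|_{H^{-1}} .
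\]
The identity $i\kappa e_\kappa h=\partial_z(e_\kappa h)-e_\kappa\partial_zh$ gives
\begin{equation}\label{eq:H-1}
\|e_\kappa h\|_{H^{-1}}\le\min\big\{\|h\|_{L^2},\ 2|\kappa|^{-1}\|h\|_{H^1}\big\},
\end{equation}
and both estimates follow.
\end{proof}

In the next lemma, neither the frequencies nor the $L^2$ norm of $V$ affect the constants.

\begin{lemma}\label{le:stab}
Given $T,M>0$, there are $\rho_0,C>0$ with the following property. Let $V\in C^1([0,T];H^4)$ satisfy
\[
V(t)=\sum_{j=1}^3e_{\kappa_j}h_j(t),\qquad\|h_j(t)\|_{W^{2,\infty}}\le M,\qquad\|\cE(V)(t)\|_X\le\rho\le\rho_0
\]
on $[0,T]$. Then \eqref{eq:v} has a solution $v\in C([0,T];H^2)$ with $v(0)=V(0)$, and $\|v(t)-V(t)\|_X\le C\rho$ on $[0,T]$.
\end{lemma}

\begin{proof}
Since $H^2$ is an algebra, $v$ exists locally in $H^2$. It can be continued as long as it is bounded in $L^\infty$, because $\|f(v)\|_{H^2}\le C\|v\|_{L^\infty}^4\|v\|_{H^2}$. The difference $w=v-V$ solves
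\[
i\partial_tw+\Delta w=-ibw+\cR_1w+(I+\cR_2)\big(f(V+w)-f(V)\big)-\cE(V),\qquad w(0)=0 .
\]
Every monomial in $f(V+w)-f(V)$ contains $w$ or $\bar w$. The norm $\|\cdot\|_X$ is continuous on $H^2$, so we may apply it to Duhamel's formula. As long as $\|w\|_X\le1$, Lemma \ref{le:X} gives
\[
\|w(t)\|_X\le T\rho+C\int_0^t\|w(s)\|_X\,ds,
\]
and hence $\|w(t)\|_X\le Te^{CT}\rho$. If $Te^{CT}\rho_0<1$, this bound persists by continuity. It controls $\|v\|_{L^\infty}$, so $v$ exists on $[0,T]$.
\end{proof}

\section{Guided pulses: Proof of Theorem \ref{th:lower}}\label{sec3}

Fix $T,\varepsilon>0$ and write $G=G(a)$. Let $C_0=T(1+\|\nabla b\|_{L^\infty})$, and fix $\eta>0$ such that
\begin{equation}\label{eq:eta}
2C_0\eta\le\min\{\varepsilon,e^{-T}\}.
\end{equation}
For a large integer $n$, we set
\[
K=n^{24},\qquad k=n^{13},\qquad\ell=n^{10}.
\]
These are the frequency of the pulse, the frequency of the guide and the length of the pulse. Below, $r$ is an arbitrary nonnegative integer. Constants may depend on $T$, $\eta$, $r$ and the number of derivatives taken, but never on $n$.

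Since $G_{2KT}(a)\le G$, there is a segment of length $2KT$ on which the average of $b$ is at most $G+1/n$. After a rigid motion depending on $n$, we may assume that
\begin{equation}\label{eq:segment}
\int_0^Tb(0,2Ks)\,ds\le\Big(G+\frac1n\Big)T .
\end{equation}
The proof has five steps.

\step{Step 1. The transverse trap.} We first choose the potential that the pulse should feel.

\begin{lemma}\label{le:trap}
There are a real function $g\in C_0^\infty(\R^2)$, a Schwartz function $\phi$ on $\R^2$ and $\mu\in\R$ such that
\[
\|\phi\|_{L^2}=1,\qquad\big\||y|\phi\big\|_{L^2}\le\eta,\qquad\|(-\Delta_y+3g^4-\mu)\phi\|_{L^2}\le\eta .
\]
\end{lemma}

\begin{proof}
The Gaussian $\phi(y)=(\pi\eta^2)^{-1/2}e^{-|y|^2/(2\eta^2)}$ has the first two properties. It solves $(-\Delta_y+W)\phi=\mu\phi$ with $W=1+\eta^{-4}|y|^2$ and $\mu=1+2\eta^{-2}$. Take $g=(W/3)^{1/4}\chi_0$, where $\chi_0\in C_0^\infty(\R^2;[0,1])$ equals one on a sufficiently large disc.
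\end{proof}

\step{Step 2. The pulse.} Let $\psi(s,y)$ solve the linear equation
\begin{equation}\label{eq:psi}
i\partial_s\psi+\Delta_y\psi+ib(y,2Ks)\psi=3g^4\psi,\qquad\psi(0)=\phi .
\end{equation}
For $-1\le s\le T+1$, we have
\begin{equation}\label{eq:psibd}
\|\psi(s)\|_{H^r(\R^2)}\le C,\qquad\|\partial_s^j\psi(s)\|_{H^r(\R^2)}\le CK^{j-1}\quad(j\ge1).
\end{equation}
The first bound follows from Gronwall's inequality. The second follows by differentiating \eqref{eq:psi} $j-1$ times, since each derivative of the coefficient costs a factor $K$.

By Lemma \ref{le:trap}, the function
\[
\exp\Big(-i\mu s-\int_0^sb(0,2Ks')\,ds'\Big)\phi(y)
\]
solves \eqref{eq:psi} for $s\ge0$ up to an error of $L^2$ norm at most $(1+\|\nabla b\|_{L^\infty})\eta$. The forward flow of \eqref{eq:psi} is a contraction on $L^2$. Therefore \eqref{eq:segment} gives
\begin{equation}\label{eq:psiT}
\|\psi(T)\|_{L^2}\ge e^{-(G+1/n)T}-C_0\eta .
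\end{equation}

Choose $\chi\in C_0^\infty((-1,1))$ with $\|\chi\|_{L^2}=1$. For $0\le t\le T$, the envelope of the pulse is
\[
P(t,y,z)=n^{-3}\chi\Big(\frac{z-2Kt}{\ell}\Big)\,\psi\Big(\frac z{2K},y\Big).
\]
It is supported in $|z-2Kt|\le\ell$ and satisfies exactly
\begin{equation}\label{eq:P}
i(\partial_t+2K\partial_z)P+\Delta_yP+ibP=3g^4P .
\end{equation}
Since $n^{-3}\ell^{1/2}=n^2$, the bounds \eqref{eq:psibd} yield
\begin{equation}\label{eq:Pbd}
\|P\|_{W^{r,\infty}}\le Cn^{-3},\qquad\|P\|_{H^r}+\ell\|\partial_zP\|_{H^r}+K^{-1}\|\partial_tP\|_{H^r}\le Cn^2,
\end{equation}
and
\begin{equation}\label{eq:Pmass}
\|P(t)\|_{L^2(\R^3)}=n^2\big(\|\psi(t)\|_{L^2(\R^2)}+O(\ell/K)\big).
\end{equation}

\step{Step 3. The guide.} Choose $\zeta\in C_0^\infty((-1,T+1);[0,1])$ with $\zeta=1$ on $[0,T]$. For each $\sigma\in\R$, let $s\mapsto\beta(s,\sigma,\cdot)$ solve the planar problem
\begin{equation}\label{eq:beta}
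\left\{
\begin{array}{l}
i\partial_s\beta+\Delta_y\beta+ib(y,2ks)\beta=f(\beta),\\[2pt]
\beta(\sigma,\sigma,y)=\zeta(k\sigma/K)\,g(y).
\end{array}
\right.
\end{equation}

\begin{lemma}\label{le:beta}
The function $\beta$ exists for all $(s,\sigma)$ and is smooth with values in every $H^r(\R^2)$. For $|s-\sigma|\le T+1$,
\[
\|\beta\|_{H^r(\R^2)}\le C,\qquad\|\partial_s^j\partial_\sigma^m\beta\|_{H^r(\R^2)}\le Ck^{j+m-1}\quad(j+m\ge1).
\]
\end{lemma}

\begin{proof}
Problem \eqref{eq:beta} is locally well posed in $H^r(\R^2)$, $r\ge2$, in both directions of $s$. The planar energy satisfies
\[
\frac d{ds}\Big(\frac12\|\beta\|_{H^1}^2+\frac16\|\beta\|_{L^6}^6\Big)
=-\int b\big(|\nabla_y\beta|^2+|\beta|^2+|\beta|^6\big)\,dy+\frac12\int(\Delta_yb)|\beta|^2\,dy .
\]
The right-hand side is bounded in absolute value by a multiple of the energy. Thus $\beta$ is bounded in $H^1$ when $|s-\sigma|$ is bounded. Next,
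\[
\|f(\beta)\|_{W^{1,4/3}}\le C\|\beta\|_{L^{16}}^4\|\beta\|_{H^1}\le C\|\beta\|_{H^1}^5 .
\]
The Strichartz estimate for the planar pair $(4,4)$ then bounds $\beta$ in $L^4_sW^{1,4}_y\subset L^4_sL^\infty_y$. Finally, the inequality
\[
\|b\beta\|_{H^r}+\|f(\beta)\|_{H^r}\le C(1+\|\beta\|_{L^\infty}^4)\|\beta\|_{H^r}
\]
and Gronwall's lemma give global existence and the bound in $H^r$. No $s$-derivative of the coefficient has been used, so this bound is uniform in $k$ and $\sigma$. Smoothness in $(s,\sigma)$ follows from smooth dependence on parameters, because $f$ is a polynomial and $g$ belongs to every $H^r$.

We prove the remaining bounds by induction on $N=j+m$, for all $r$ at once. If $j\ge1$, apply $\partial_s^{j-1}\partial_\sigma^m$ to
\[
\partial_s\beta=i\Delta_y\beta-b(y,2ks)\beta-if(\beta).
\]
On the right there are $N-1$ derivatives, each costing at most a factor $k$. This gives $O(k^{N-1})$.

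It remains to bound $\partial_\sigma^N\beta$. By the initial condition, $(\partial_s+\partial_\sigma)^N\beta=O(1)$ at $s=\sigma$. The previous case then gives $\partial_\sigma^N\beta=O(k^{N-1})$ at $s=\sigma$. The coefficient in \eqref{eq:beta} does not depend on $\sigma$. Hence $\partial_\sigma^N\beta$ solves the equation linearized at $\beta$, with a source that vanishes if $N=1$. If $N\ge2$, each term of the source has at least two differentiated factors, so it is $O(k^{N-2})$ in $H^r$. Gronwall's lemma completes the induction.
\end{proof}

For $0\le t\le T$, the envelope of the guide is
\[
B(t,y,z)=\beta\Big(\frac z{2k},\frac{K\tau}k,y\Big),\qquad\tau=\frac{z-2kt}{2(K-k)} .
\]
Here $\tau$ is the time at which the cross section through $(t,z)$, moving at speed $2k$, meets the centre of the pulse. Since $(\partial_t+2k\partial_z)\tau=0$, we have
\begin{equation}\label{eq:B}
i(\partial_t+2k\partial_z)B+\Delta_yB+ibB=f(B).
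\end{equation}
The arguments $s=z/(2k)$ and $\sigma=K\tau/k$ satisfy $s-\sigma=t-\tau$. At $z=2Kt$ we have $\tau=t$, which gives the key identity
\begin{equation}\label{eq:wall}
B(t,y,2Kt)=g(y),\qquad0\le t\le T .
\end{equation}
Moreover, $B$ vanishes unless $-1<\tau<T+1$. This restricts $z$ to an interval of length at most $2K(T+2)$, on which $|s-\sigma|\le T+1$. By the chain rule,
\[
\partial_z=\frac1{2k}\Big(\partial_s+\frac K{K-k}\partial_\sigma\Big),\qquad\partial_t=-\frac K{K-k}\partial_\sigma .
\]
Lemma \ref{le:beta} and the Sobolev embedding in $y$ now yield
\begin{equation}\label{eq:Bbd}
\begin{gathered}
\|B\|_{W^{r,\infty}}+\|\partial_tB\|_{W^{r,\infty}}+k\|\partial_zB\|_{W^{r,\infty}}\le C,\\
\|B\|_{H^r}+k\|\partial_zB\|_{H^r}\le CK^{1/2}=Cn^{12}.
\end{gathered}
\end{equation}

\step{Step 4. The approximate solution.} Let $\theta_k=kz-k^2t$ and $\theta_K=Kz-K^2t$, and put $\theta_*=2\theta_k-\theta_K$. Define
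\[
V=e^{i\theta_k}B+e^{i\theta_K}P+e^{i\theta_*}Q,\qquad Q=-\frac{|B|^2B^2\overline P}{(K-k)^2}.
\]
By \eqref{eq:Pbd} and \eqref{eq:Bbd},
\begin{equation}\label{eq:Qbd}
K\|Q\|_{H^r}+\|\partial_tQ\|_{H^r}\le Cn^2/K .
\end{equation}

\begin{proposition}\label{pr:res}
For $0\le t\le T$, one has $\|\cE(V)(t)\|_X\le C/n$.
\end{proposition}

\begin{proof}
Expanding $f(V)=V^3\overline V^2$ around the guide gives
\[
f(V)=e^{i\theta_k}f(B)+3e^{i\theta_K}|B|^4P+2e^{i\theta_*}|B|^2B^2\overline P+\mathcal N .
\]
Each term of $\mathcal N$ is a plane wave in $(t,z)$ times a monomial of degree five in $B,P,Q$ and their conjugates. This monomial has at least two factors among $P,\overline P$, or at least one among $Q,\overline Q$.

Since $(i\partial_t+\Delta)e^{i\theta_*}=-2(K-k)^2e^{i\theta_*}$, the choice of $Q$ cancels the third term of the expansion. Using \eqref{eq:P} and \eqref{eq:B}, we obtain
\begin{align*}
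\cE(V)={}&e^{i\theta_k}\partial_z^2B+e^{i\theta_K}\partial_z^2P+3e^{i\theta_K}(g^4-|B|^4)P\\
&+e^{i\theta_*}\big(i\partial_t+2i(2k-K)\partial_z+\Delta+ib\big)Q-\mathcal N-\cR_1V-\cR_2f(V).
\end{align*}
We estimate these terms with Lemma \ref{le:X}.
\begin{itemize}
\item By \eqref{eq:Bbd} and \eqref{eq:Pbd}, $\|\partial_z^2B\|_{H^2}\le Cn^{12}/k=C/n$ and $\|\partial_z^2P\|_{H^2}\le Cn^{-8}$.
\item By \eqref{eq:wall} and \eqref{eq:Bbd}, the $W^{2,\infty}$ norm of $B-g$ on $\{|z-2Kt|\le\ell\}$ is at most $C\ell/k=Cn^{-3}$. Hence $\|(g^4-|B|^4)P\|_{H^2}\le C/n$.
\item By \eqref{eq:Qbd}, the term with phase $\theta_*$ is $O(n^2/K)$ in $X$.
\item We have $\|\mathcal N\|_X\le C\|P\|_{W^{2,\infty}}\|P\|_{H^2}+C\|Q\|_{H^2}\le C/n$.
\item Both $V$ and $f(V)$ are sums of terms $e_{\kappa_j}h_j$ with $\kappa_j=k+j(K-k)$, $|j|\le5$, and $\|h_j\|_{H^3}\le Cn^{12}$. Since $K\ge3k$, we have $|\kappa_j|\ge k$. Thus $\|\cR_1V\|_X+\|\cR_2f(V)\|_X\le Cn^{12}/k=C/n$.
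\end{itemize}
Adding these bounds proves the proposition.
\end{proof}

\step{Step 5. Comparison of the energies.} For large $n$, Lemma \ref{le:stab} and Proposition \ref{pr:res} provide a solution $v\in C([0,T];H^2)$ of \eqref{eq:v} with $v(0)=V(0)$ and
\begin{equation}\label{eq:close}
\|v(t)-V(t)\|_{L^2}+\|v(t)-V(t)\|_{L^\infty}\le C/n,\qquad0\le t\le T .
\end{equation}
Let $u_n$ be the solution of \eqref{eq:main} with the smooth datum $V(0)$. By uniqueness, $u_n=e^{-it}v$ on $[0,T]$. From \eqref{eq:H-1}, \eqref{eq:close} and the bounds on $B,P,Q$, we get
\[
\|u_n(t)\|_{L^\infty}\le C,\qquad\|u_n(t)\|_{H^{-1}}\le Cn^{12}/k+C/n\le C/n,\qquad0\le t\le T .
\]

The same bounds give $\|V\|_{L^2}^2+\|V\|_{L^6}^6\le Cn^{24}$ and
\begin{equation}\label{eq:grad}
\|\nabla_yV\|_{L^2}+\|\partial_zV-iKe^{i\theta_K}P\|_{L^2}\le Ckn^{12}=Cn^{25}.
\end{equation}
Since $Kn^2=n^{26}$, we deduce from \eqref{eq:Pmass} that
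\begin{equation}\label{eq:E0}
E(u_n)(0)=\tfrac12n^{52}\big(1+O(1/n)\big).
\end{equation}

At time $T$ we test $\partial_zv$ against $\Phi=e^{i\theta_K}P$. By \eqref{eq:eta}, \eqref{eq:psiT} and \eqref{eq:Pmass}, $\|\Phi\|_{L^2}$ is comparable to $n^2$. Also $\|\partial_z\Phi\|_{L^2}\le Cn^{26}$. Thus \eqref{eq:close} and \eqref{eq:grad} give
\[
\langle\partial_zv,\Phi\rangle=\langle\partial_zV,\Phi\rangle-\langle v-V,\partial_z\Phi\rangle=iK\|\Phi\|_{L^2}^2+O(n^{27}).
\]
By the Cauchy--Schwarz inequality,
\[
\|\partial_zv(T)\|_{L^2}\ge K\|\Phi\|_{L^2}-Cn^{25}\ge n^{26}\big(e^{-GT}-C_0\eta-C/n\big).
\]
Together with \eqref{eq:E0} and \eqref{eq:eta}, this gives
\[
\liminf_{n\to\infty}\frac{E(u_n)(T)}{E(u_n)(0)}\ge(e^{-GT}-C_0\eta)^2\ge e^{-2GT}-\varepsilon,
\]
which is \eqref{eq:lower}.

Finally, suppose that \eqref{eq:decay} holds whenever $\|u_0\|_{H^{-1}}\le\delta$. Then it applies to $u_n$ for large $n$, so $e^{-2GT}-\varepsilon\le Ce^{-\gamma T}$ for all $T,\varepsilon>0$. Letting $\varepsilon\to0$ and then $T\to\infty$ gives $\gamma\le2G$. Theorem \ref{th:lower} is proved. \qed

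\section{Sharpness: Proofs of Theorems \ref{th:weak} and \ref{th:iff}}\label{sec4}

In this section $a$ is admissible and satisfies \eqref{eq:cyl}, $u$ solves \eqref{eq:main}, and we write $E(t)=E(u)(t)$. Unless stated otherwise, constants do not depend on $u$. The equation takes the form
\begin{equation}\label{eq:F}
i\partial_tu=Lu+f(u)+F,\qquad F=aL^{-1}(a\partial_tu),\qquad\|F\|_{H^1}\le CD^{1/2}.
\end{equation}

\subsection{Multiplier estimates}
We begin with two lower bounds on the dissipation.

\begin{lemma}\label{le:diss}
At every time,
\begin{align}
\int b\big(|\nabla u|^2+|u|^6\big)\,dx&\le D+C\|u\|_{L^2}\|u\|_{H^1},\label{eq:diss1}\\
\|au\|_{H^1}^2&\le4D+2\int|\nabla a|^2|u|^2\,dx .\label{eq:diss2}
\end{align}
\end{lemma}

\begin{proof}
Pair \eqref{eq:F} with $a^2u$ and take real parts. Since $\|L^{-1}(a^3u)\|_{H^1}\le\|au\|_{L^2}$, we get
\begin{align*}
\|au\|_{H^1}^2-\int|\nabla a|^2|u|^2\,dx+\int b|u|^6\,dx
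&=\re\langle ia\partial_tu,au\rangle-\re\langle a\partial_tu,L^{-1}(a^3u)\rangle\\
&\le D^{1/2}\big(\|au\|_{H^1}+\|au\|_{L^2}\big).
\end{align*}
Bounding the last expression by $\frac12D+\frac12(\|au\|_{H^1}+\|au\|_{L^2})^2$ gives \eqref{eq:diss1}. Bounding it by $2D+\frac12\|au\|_{H^1}^2$ gives \eqref{eq:diss2}.
\end{proof}

Let $q$ be a smooth real vector field, bounded together with all its derivatives, and set
\[
M_q(t)=\int q\cdot\im(\bar u\nabla u)\,dx,\qquad\text{so that}\qquad|M_q|\le C_q\|u\|_{L^2}E^{1/2}.
\]
The Morawetz identity for \eqref{eq:F}, justified in Appendix \ref{apA}, is
\begin{equation}\label{eq:mor}
M_q'=2\re\sum_{j,l}\int\partial_jq_l\,\partial_j\bar u\,\partial_lu\,dx+\frac23\int(\dv q)|u|^6\,dx-\frac12\int(\Delta\dv q)|u|^2\,dx+I_q,
\end{equation}
where
\[
I_q=-\re\int\bar u\,\big(2q\cdot\nabla F+(\dv q)F\big)\,dx,\qquad|I_q|\le C_q\|u\|_{L^2}D^{1/2}.
\]
The next result is where the cylinder and the constant $G(a)$ enter.

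\begin{proposition}\label{pr:lyap}
If $0<\alpha<G(a)$, there is a vector field $q$ as above such that
\begin{equation}\label{eq:lyap}
\frac d{dt}(E-M_q)\le-2\alpha E+C\|u\|_{L^2}\big(E^{1/2}+D^{1/2}\big).
\end{equation}
\end{proposition}

\begin{proof}
Choose $S$ with $G_S(a)>\alpha$. For a large constant $\Lambda$, define
\[
p(y,z)=\frac1{2S}\int_0^S(S-s)\big(b(y,z+s)-1\big)\,ds,\qquad q(y,z)=\Big(\frac{\Lambda y}{\sqrt{1+|y|^2}},\ p(y,z)\Big).
\]
The function $p$ vanishes for $|y|\ge R$, and an integration by parts gives
\[
b+2\partial_zp=\frac1S\int_0^Sb(y,z+s)\,ds\ge G_S(a).
\]
We claim that, for $\Lambda$ large enough,
\begin{equation}\label{eq:form}
b(x)|\xi|^2+2\sum_{j,l}\partial_jq_l(x)\xi_j\xi_l\ge\alpha|\xi|^2,\qquad x\in\R^3,\ \xi=(\xi',\xi_3)\in\R^3 .
\end{equation}
The Jacobian of $y/\sqrt{1+|y|^2}$ is symmetric and at least $(1+|y|^2)^{-3/2}I$. So for $|y|\ge R$ the left-hand side of \eqref{eq:form} is at least $|\xi|^2$, which suffices since $\alpha<1$. For $|y|\le R$ it is at least
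\[
2\Lambda(1+R^2)^{-3/2}|\xi'|^2-2\|\nabla p\|_{L^\infty}|\xi'||\xi_3|+G_S(a)\xi_3^2 .
\]
The claim follows from Young's inequality, because $G_S(a)>\alpha$.

Taking the trace in \eqref{eq:form} gives $b+\frac23\dv q\ge\alpha$. Apply \eqref{eq:form} to the real and imaginary parts of $\nabla u$, and combine \eqref{eq:diss1} with \eqref{eq:mor}. This yields
\[
D+M_q'\ge\alpha\int\big(|\nabla u|^2+|u|^6\big)\,dx-C\|u\|_{L^2}\big(E^{1/2}+D^{1/2}\big).
\]
The integral is at least $2E-\|u\|_{L^2}^2$, and \eqref{eq:lyap} follows from \eqref{eq:energy}.
\end{proof}

\subsection{The best weak observability constant}

\begin{proof}[Proof of Theorem \ref{th:weak}]
Let $\nu=\sup_{[0,T]}\|u(t)\|_{H^{-1}}$. By \eqref{eq:energy}, inequality \eqref{eq:weak} is equivalent to
\begin{equation}\label{eq:weak2}
E(T)\le(1-c)E(0)+C\nu^2 .
\end{equation}
If $1-c<e^{-2G(a)T}$, the solutions of Theorem \ref{th:lower}, with $\varepsilon$ small, violate \eqref{eq:weak2} for every $C$.

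Now let $1-c>e^{-2G(a)T}$. If $G(a)=0$, then \eqref{eq:weak2} holds because $E$ is nonincreasing. Otherwise, choose $0<\alpha<G(a)$ with $e^{-2\alpha T}<1-c$, and let $q$ be given by Proposition \ref{pr:lyap}. By the bound on $M_q$, the function $Y=E-M_q$ satisfies
\[
Y'\le-2\alpha Y+C\|u\|_{L^2}\big(E^{1/2}+D^{1/2}\big).
\]
Interpolation gives $\|u(t)\|_{L^2}\le C\nu^{1/2}E(0)^{1/4}$ on $[0,T]$, and \eqref{eq:energy} gives $\int_0^TD^{1/2}\,dt\le(TE(0))^{1/2}$. Hence
\[
E(T)\le e^{-2\alpha T}E(0)+C\nu^{1/2}E(0)^{3/4}.
\]
Young's inequality yields \eqref{eq:weak2}.
\end{proof}

\subsection{Exponential decay}
The lower order terms are removed by the following estimate, which does not require geometric control. We write $\Sigma_\rho=\{|x_1|\le\rho\}$.

\begin{lemma}\label{le:mass}
Every solution satisfies
\[
\int_0^\infty\big(\|u\|_{L^2}^2+\|au\|_{H^1}^2\big)\,dt\le CE(0).
\]
\end{lemma}

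\begin{proof}
Let $H=\|u\|_{L^2}^2+\|au\|_{H^1}^2$. Since $a=1$ outside $\Sigma_R$, estimate \eqref{eq:diss2} gives
\[
H\le8D+C\int_{\Sigma_R}|u|^2\,dx .
\]
For $\rho\ge R$, we use the one-dimensional inequality
\[
\sup_{[-\rho,\rho]}|h|^2\le\frac1\rho\int_{-\rho}^\rho|h|^2+2\rho\int_{-\rho}^\rho|h'|^2
\]
in the variable $x_1$. It implies
\[
\int_{\Sigma_R}|u|^2\,dx\le\frac{2R}\rho\|u\|_{L^2}^2+4R\rho\int_{\Sigma_\rho}|\partial_1u|^2\,dx .
\]
Fixing $\rho$ large, we can absorb the first term and obtain
\begin{equation}\label{eq:H}
H\le C_1\Big(D+\int_{\Sigma_\rho}|\partial_1u|^2\,dx\Big).
\end{equation}
Now take $q=(\Lambda\arctan(x_1/\Lambda),0,0)$ with $\Lambda\ge\rho$ and $\Lambda^2\ge4C_1$. Then $\partial_1q_1\ge0$ everywhere, $2\partial_1q_1\ge1$ on $\Sigma_\rho$, and $|\partial_1^3q_1|\le2\Lambda^{-2}$. By \eqref{eq:mor},
\[
\int_{\Sigma_\rho}|\partial_1u|^2\,dx\le M_q'+\Lambda^{-2}\|u\|_{L^2}^2+C\|u\|_{L^2}D^{1/2}.
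\]
Inserting this in \eqref{eq:H} and using Young's inequality gives $H\le CD+2C_1M_q'$. We conclude by integrating in time, since $|M_q|\le CE(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iff}]
We treat ii) first.

\step{Uniform decay.} The necessity of $G(a)>0$ is part of Theorem \ref{th:lower}. Conversely, let $G(a)>0$ and $\alpha=G(a)/2$. Proposition \ref{pr:lyap} and Young's inequality give
\[
\alpha E\le-\frac d{dt}(E-M_q)+C\big(\|u\|_{L^2}^2+D\big).
\]
By Lemma \ref{le:mass}, it follows that $\int_0^\infty E\,dt\le C_2E(0)$ for every solution. Since $E$ is nonincreasing, $E(2C_2)\le\frac12E(0)$. Iterating gives \eqref{eq:decay} with constants independent of the data.

\step{Decay on bounded sets.} We now make no assumption on $G(a)$. The free flow in $(x_2,x_3)$ is unitary and commutes with restriction to $\Sigma_R$. So the one-dimensional Strichartz estimate in $L^4_tL^\infty_{x_1}$ gives
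\[
\int_0^{T_0}\|e^{-itL}h\|_{L^2(\Sigma_R)}^2\,dt\le CRT_0^{1/2}\|h\|_{L^2}^2 .
\]
Fix $T_0$ with $CRT_0^{1/2}\le T_0/2$. Applying this estimate to $h$ and $\nabla h$, we get
\begin{equation}\label{eq:linobs}
\int_0^{T_0}\|e^{-itL}h\|_{H^1(\R^3\setminus\Sigma_R)}^2\,dt\ge\frac{T_0}2\|h\|_{H^1}^2 .
\end{equation}

Let $E_*>0$. From here on, constants may depend on $E_*$. We claim that there is an integer $N=N(E_*)\ge2$ such that
\begin{equation}\label{eq:claim}
E(NT_0)\le(1-N^{-2})E(0)\qquad\text{whenever }E(0)\le E_* .
\end{equation}
Item i) follows from \eqref{eq:claim} by iteration.

Suppose that \eqref{eq:claim} fails for a large $N$ and some solution. Then $E(0)>0$ and $\int_0^{NT_0}D\,dt\le N^{-2}E(0)$. By \eqref{eq:F},
\[
\|F\|_{L^1([0,NT_0];H^1)}\le CN^{-1/2}E(0)^{1/2}.
\]
Let $Z(I)=L^{10}(I;W^{1,30/13})$. Lemma \ref{le:pert} gives $\|u\|_{Z([0,NT_0])}\le C$, with $C$ independent of $N$. Together with Lemma \ref{le:mass}, this shows that one of the $N$ consecutive intervals $I=[t_0,t_0+T_0]$ satisfies
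\begin{equation}\label{eq:pigeon}
\|u\|_{Z(I)}^{10}+\frac1{E(0)}\int_I\|au\|_{H^1}^2\,dt\le\frac CN .
\end{equation}
By \eqref{eq:str} and \eqref{eq:nl}, $\|u\|_{Z(I)}\le CE(0)^{1/2}+C\|u\|_{Z(I)}^5$. For large $N$ the last term is absorbed thanks to \eqref{eq:pigeon}. Using the same estimates again,
\[
\sup_{t\in I}\|u(t)-e^{-i(t-t_0)L}u(t_0)\|_{H^1}\le C\|u\|_{Z(I)}^5+C\|F\|_{L^1(I;H^1)}\le CN^{-2/5}E(0)^{1/2}.
\]
Since $au=u$ outside $\Sigma_R$, \eqref{eq:linobs} and \eqref{eq:pigeon} now give $\|u(t_0)\|_{H^1}^2\le CN^{-4/5}E(0)$. On the other hand, Sobolev's embedding and the bound $E(t_0)\le E_*$ give
\[
\tfrac12E(0)\le E(t_0)\le C\|u(t_0)\|_{H^1}^2 .
\]
These two inequalities are incompatible for large $N$, which proves \eqref{eq:claim}.
\end{proof}

\appendix

\section{The Cauchy problem for large data}\label{apA}

\subsection{Auxiliary results}
For an interval $I$, recall that $Z(I)=L^{10}(I;W^{1,30/13}(\R^3))$. This space embeds in $L^{10}(I\times\R^3)$. If $i\partial_tu=Lu+F_1+F_2$ and $t_0\in I$, the Strichartz estimates \cite{KeelTao} give
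\begin{equation}\label{eq:str}
\|u\|_{L^\infty H^1}+\|u\|_{Z}+\|u\|_{L^{10/3}W^{1,10/3}}\le C\big(\|u(t_0)\|_{H^1}+\|F_1\|_{L^2W^{1,6/5}}+\|F_2\|_{L^1H^1}\big).
\end{equation}
By H\"older's inequality,
\begin{equation}\label{eq:nl}
\begin{gathered}
\|f(u)\|_{L^2W^{1,6/5}}\le C\|u\|_{L^{10}_{t,x}}^4\|u\|_Z,\\
\|f(u)-f(w)\|_{L^2W^{1,6/5}}\le C(\|u\|_Z+\|w\|_Z)^4\|u-w\|_Z .
\end{gathered}
\end{equation}

We also use the theorem of Colliander, Keel, Staffilani, Takaoka and Tao \cite[Theorem 1.1]{CKSTT}: \emph{if $\|w_0\|_{H^1}\le M$, the solution of $i\partial_tw+\Delta w=|w|^4w$ with datum $w_0$ is global, and $\|w\|_{L^{10}(\R\times\R^3)}\le C(M)$.} After multiplication by $e^{-it}$, the same holds for $i\partial_tw=Lw+f(w)$. Applying \eqref{eq:str} and \eqref{eq:nl} on intervals where the $L^{10}$ norm is small, one also has $\|w\|_{Z(\R)}\le C(M)$. The following consequence is standard.

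\begin{lemma}\label{le:pert}
For every $M>0$ there are $\varepsilon_0,C>0$ with the following property. Let $I=[t_0,t_1]$, and let $u\in C(I;H^1)\cap Z(I)$ solve $i\partial_tu=Lu+f(u)+F$ with $\|u(t_0)\|_{H^1}\le M$ and $\|F\|_{L^1(I;H^1)}\le\varepsilon_0$. Then $\|u\|_{Z(I)}\le C$.
\end{lemma}

\begin{proof}
Let $w$ solve the equation with $F=0$ and $w(t_0)=u(t_0)$. Split $I$ into at most $C(M)$ intervals $I_j=[s_j,s_{j+1}]$ on which $\|w\|_{Z(I_j)}\le\eta_0$, where $\eta_0$ is a small absolute constant. By \eqref{eq:str} and \eqref{eq:nl}, the difference $d=u-w$ satisfies
\[
\|d\|_{L^\infty(I_j;H^1)}+\|d\|_{Z(I_j)}\le C\big(\|d(s_j)\|_{H^1}+\varepsilon_0\big)+C\big(\eta_0+\|d\|_{Z(I_j)}\big)^4\|d\|_{Z(I_j)},
\]
and likewise on each subinterval $[s_j,s]$. If $\|d(s_j)\|_{H^1}+\varepsilon_0$ is small, a continuity argument bounds the left-hand side by $2C(\|d(s_j)\|_{H^1}+\varepsilon_0)$. For $\varepsilon_0$ small in terms of $M$, this can be iterated over all the intervals.
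\end{proof}

\subsection{Existence and identities}

\begin{proposition}\label{pr:gwp}
Let $a$ be admissible and $u_0\in H^1(\R^3)$. System \eqref{eq:main} has a unique solution which belongs to $C([0,T];H^1)\cap Z([0,T])$ for every $T>0$. It satisfies \eqref{eq:energy} and \eqref{eq:mor}.
\end{proposition}

\begin{proof}
The equation is equivalent to $i\partial_tu=Lu+f(u)+F$ with $F=-iAJ^{-1}(Lu+f(u))$. Since $L^{6/5}\subset H^{-1}$, the map $u\mapsto F$ is Lipschitz from bounded sets of $H^1$ to $H^1$. Thus \eqref{eq:str} and \eqref{eq:nl} give a unique local solution, by contraction on a short interval where the free evolution is small in $Z$. They also show that the solution can be continued as long as its $Z$ and $L^\infty H^1$ norms stay bounded.

To prove the identities, let $\Pi_N$ be a smooth Fourier cutoff to $|\xi|\lesssim N$, and put $u_N=\Pi_Nu$. Then
\[
i\partial_tu_N=Lu_N+f(u_N)+\Pi_NF+r_N,\qquad r_N=\Pi_Nf(u)-f(u_N).
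\]
On compact time intervals, $u_N\to u$ in $C_tH^1\cap L^{10}_{t,x}\cap L^{10/3}W^{1,10/3}$. Hence $r_N\to0$ in $L^{10/7}W^{1,10/7}\cap L^2_{t,x}$. We may therefore pass to the limit, after integration in time, in
\[
\frac d{dt}E(u_N)=\re\big\langle Lu_N+f(u_N),-i(\Pi_NF+r_N)\big\rangle .
\]
This gives
\[
\frac d{dt}E(u)=\re\langle i\partial_tu-F,-iF\rangle=-\re\langle\partial_tu,F\rangle=-D,
\]
which is \eqref{eq:energy}. Next, with $F_N=\Pi_NF+r_N$, a direct computation gives
\[
\partial_t\im(\bar u_N\partial_lu_N)=\partial_l\Big(\frac12\Delta|u_N|^2-\frac23|u_N|^6\Big)-2\sum_j\partial_j\re(\partial_j\bar u_N\,\partial_lu_N)+\re\big(\bar F_N\partial_lu_N-\bar u_N\partial_lF_N\big).
\]
Multiplying by $q_l$, summing over $l$, integrating and using the same convergences yields \eqref{eq:mor}.

Finally, suppose that the maximal time $T^*$ is finite. By \eqref{eq:energy}, $u$ is bounded in $H^1$, and $\|F\|_{L^1(I;H^1)}\le C(|I|E(u)(0))^{1/2}$ for every interval $I\subset[0,T^*)$. For $t_0$ close to $T^*$, Lemma \ref{le:pert} bounds $\|u\|_{Z([t_0,t_1])}$ uniformly in $t_1<T^*$. The solution then extends beyond $T^*$, a contradiction.
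\end{proof}

\end{document}
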